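# How Long Does Non-homologous Recombination Take? Mixing Times and a Polynomial-Time Geiringer-like Theorem for Populations of Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

**Purpose-** The Geiringer-like theorem of Mitavskiy, Rowe and Cannings describes a population of Monte Carlo rollouts after infinitely many non-homologous crossovers. It does not say how many crossovers are needed. We answer this for every finite population, up to factors polynomial in its size.

**Design/Methodology/Approach-** Populations are encoded as Euler tours of a network of switches, so that crossovers correspond to moves involving one distinguished switch. We prove a Poincaré inequality for such moves, valid for skew-determinantal measures, by following a Fourier expansion down a decision tree.

**Findings-** Up to polynomial factors, the mixing time is $1/\kappa$, where $\kappa$ is the least nonzero stationary probability that a class of states occurs in two different rollouts. For populations of depth $L$ inflated by a factor $m\ge2$, the worst case is $\big(\frac{m+1}{m-1}\big)^{L}$ up to polynomial factors, so mixing can take exponential time. Nevertheless, time-averaged action values converge in polynomial time from every population. So do all schema frequencies once $m\ge 2$.

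**Practical implications-** Action evaluation by recombination need not wait for the population to mix. Duplicating each rollout once gives the same guarantee for schemata.

**Originality/value-** Earlier convergence rates for finite populations concern homologous crossover, and earlier mixing theorems for Euler tours use moves that crossover cannot make. To our knowledge, these are the first mixing bounds for non-homologous recombination of rollouts.

## 1. Introduction

Geiringer's theorem [10] says that repeated recombination makes the loci of a population independent. Mitavskiy and Rowe [15] gave a finite population version. Mitavskiy, Rowe and Cannings [16] carried it over to Monte Carlo tree search, where two rollouts may exchange tails at equivalent states even if these states lie at different heights. They proposed to evaluate an action by averaging payoffs over the populations that recombination produces. They also computed the limiting frequency of every schema, letting first time and then an inflation factor tend to infinity. The sequels [14, 17] extend the limit theorem and derive algorithms from it, without bounding the time needed to approach the limit.

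For homologous recombination this time is well understood. The infinite population model was analysed by Rabani, Rabinovich and Sinclair [18], Caputo and Sinclair [7], and Caputo, Labbé and Lacoin [5]. Caputo and Parisi [6] proved entropy decay for finite populations, uniformly in their size. In these models any two individuals can recombine at any locus. In the model of [16], one rollout can collect all the states of a class, and crossover at that class then stops. Which moves are available therefore depends on the whole population.

The closest mathematical work is Anari's proof [1] that the flip–repair walk on Euler tours mixes rapidly; see also Gao [9]. That walk may detach a circuit and reattach it anywhere. Crossover cannot do this inside a single rollout, and we show that the restriction can cost an exponential factor. Our main theorem determines the cost for every population. We then show that the averages used in [16] escape it. These results concern the recombination process itself, since uniform Euler tours can be sampled efficiently by other means [1, 9, 12].

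## 2. Overview

Section 3 gives the definitions and states the results, Theorems 5, 7 and 9. It can be read without the rest of the paper. Section 4 proves Theorem 5. Its central step, Theorem 16, is in Subsection 4.2, which uses only linear algebra and makes no reference to rollouts. Section 5 treats inflation and time averages.

Several ingredients are borrowed. The use of switch networks, the Pfaffian vector and the basis in Lemma 13 follow [1]. The stability of Gaussian vectors under conditioning is familiar from fermionic linear optics [4]. Restricting a Fourier expansion along a decision tree is an idea of Schramm and Steif [19] for product measures. They exploit upper bounds on the probability of revealing a coordinate, whereas we exploit lower bounds. The new steps in Subsection 4.2 are Lemma 15(b) and Theorem 16.

## 3. Mathematical Framework, Notion of Sharing and Statement of the Theorems

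### 3.1 Populations and the Recombination Chain

**Definition 1** ([16]). A *rollout* is a sequence $(\alpha,s_1,\dots,s_l,z)$, with $l\ge1$, consisting of an action, some states and a terminal label. Each state belongs to a *class*. A *population* $P$ is an ordered list of $b$ rollouts in which all states and all terminal labels are formally distinct. Let $N$ be its total number of states and $d_v$ the number of states of class $v$.

Each unordered pair of distinct states $x,y$ of the same class gives two operators.

- If $x$ and $y$ lie in different rollouts, $\chi_{xy}$ exchanges the tails beginning at $x$ and at $y$. Otherwise it does nothing.
- The operator $\nu_{xy}$ exchanges only the two states $x$ and $y$.

Let $M\le N^2/2$ be the number of such pairs, and let $[P]$ be the set of populations reachable from $P$.

**Definition 2.** The *recombination chain* $(X_t)$ stays put with probability $1/2$. Otherwise it applies one of the $2M$ operators, chosen uniformly.

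We always start the chain from a population in which some two rollouts have a class in common, since otherwise no $\chi_{xy}$ ever acts. Thus $2\le b\le N$.

The operators are involutions. Hence the chain is reversible with respect to the uniform distribution $\pi$ on $[P]$, and laziness makes its eigenvalues nonnegative. Its relaxation time $t_{\rm rel}$ is the reciprocal of its spectral gap. The total variation mixing time satisfies [13, Chapter 12]
$$(t_{\rm rel}-1)\ln2\le t_{\rm mix}\le \big\lceil t_{\rm rel}\ln(4|[P]|)\big\rceil .$$
Since $|[P]|\le (N!)^2$ (see Subsection 4.1), the two times agree up to polynomial factors.

**Definition 3.** A class $v$ is *shared* in a population if it occurs in at least two rollouts. Put $\kappa_v=\pi(v\text{ is shared})$, and call $v$ *active* if $\kappa_v>0$. Let
$$\kappa(P)=\min\{\kappa_v: v\text{ is active}\}.$$

**Example 4.** Numbers denote classes, and letters distinguish states. The operator $\chi_{1b,1c}$ acts as follows:
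$$\begin{array}{l}(\alpha,1a,2a,1b,z_1)\\ (\alpha,1c,2b,1d,z_2)\end{array}\quad\longmapsto\quad\begin{array}{l}(\alpha,1a,2a,1c,2b,1d,z_2)\\ (\alpha,1b,z_1).\end{array}$$
Class 2 is shared on the left but not on the right, where $\chi_{2a,2b}$ has no effect. Here $\kappa_1=1$ and $\kappa_2=1/3$.

### 3.2 The Statement of the Theorems

**Theorem 5 (The Mixing Time of Recombination).** *For every population $P$ with $N$ states,*
$$\frac{1}{N^4\,\kappa(P)}\ \le\ t_{\rm rel}(P)\ \le\ \frac{2^{14}N^{13}}{\kappa(P)} .$$

Thus a rarely shared class is the only possible cause of slow mixing. The uniform choice of operators is inessential: any inverse-polynomial probabilities change the Dirichlet form by only a polynomial factor.

**Definition 6.** The *inflation* $P_m$ of [16] consists of $m$ formally distinct copies of each rollout of $P$. A *route* to a class $v$ is a sequence of distinct classes $v_1,\dots,v_k=v$ such that some rollout starts in $v_1$ and each $v_{j+1}$ immediately follows $v_j$ somewhere in $P$. The *depth* of $P$ is the least $L$ such that every class has a route with $k\le L$.

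The depth is at most the greatest number of states in a rollout.

**Theorem 7 (The Effect of Inflation).** *Let $m\ge2$, let $P$ have depth $L$, and let $N$ be the number of states of $P_m$. Then*
$$t_{\rm rel}(P_m)\le 2^{14}N^{13}\Big(\frac{m+1}{m-1}\Big)^{L-1}.$$
*If $P$ is a single rollout with class sequence $1,2,\dots,L,\dots,2,1$, then*
$$t_{\rm rel}(P_m)\ge N^{-5}\Big(\frac{m+1}{m-1}\Big)^{L-1}.$$

In the worst case, polynomial mixing therefore holds exactly when $L=O(m\log N)$. Two rollouts with $N$ states in total can already need $3^{N/4-O(\log N)}$ steps.

**Definition 8.** Assign a payoff $\phi(z)\in[0,1]$ to each terminal label. For an action $\alpha$ occurring in $P$, let $g_\alpha(Q)$ be the mean payoff of the rollouts of $Q$ that begin with $\alpha$.

A rollout *fits* the schema $h=(\alpha,i_1,\dots,i_k,\#)$ if it has action $\alpha$ and its first $k$ classes are $i_1,\dots,i_k$. It fits $h=(\alpha,i_1,\dots,i_k,z)$ if, in addition, its next entry is $z$ or a copy of $z$. Let $g_h(Q)$ be the fraction of the rollouts of $Q$ that fit $h$.

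For any function $g$, write $\Phi_t(g)=\frac1t\sum_{s=0}^{t-1}g(X_s)$.

The average $\Phi_t(g_\alpha)$ is the action evaluation proposed in [16], and $\Phi_t(g_h)$ is the frequency of occurrence studied there. Their limits are $\pi(g_\alpha)$ and $\pi(g_h)$.

**Theorem 9 (A Polynomial-Time Geiringer-like Theorem).** *Let $0<\varepsilon<1$, and let the initial population have $N$ states.*

*(a) For every initial population and every action $\alpha$ occurring in it,*
$$\Pr\big(|\Phi_t(g_\alpha)-\pi(g_\alpha)|\ge2\varepsilon\big)\le 6N^{N/2}\exp\Big(-\frac{\varepsilon^2t}{2^{14}N^{15}}\Big).$$

*(b) If the initial population lies in $[P_m]$ for some $P$ and some $m\ge2$, then for every schema $h$,*
$$\Pr\big(|\Phi_t(g_h)-\pi(g_h)|\ge3\varepsilon\big)\le 6N^{N/2}\exp\Big(-\frac{\varepsilon^6t}{2^{14}N^{15}}\Big).$$

Neither bound involves $\kappa$. Both fall below $\delta$ after a number of steps polynomial in $N$, $1/\varepsilon$ and $\log(1/\delta)$.

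## 4. Deriving the Mixing Time Theorem

### 4.1 Setting, Notation and the Wiring Chain

Form a directed multigraph whose vertices are the classes and one extra vertex, the *root*. Each rollout of $P$ contributes an initial arc from the root to its first class, an arc for each pair of consecutive states, and a terminal arc back to the root. Initial arcs remember their rollout number and action. Terminal arcs remember their label. A class $v$ has $d_v$ incoming and $d_v$ outgoing arcs.

A *wiring* $\sigma$ chooses, at each class $v$, a bijection $\sigma_v$ from incoming to outgoing arcs. Following it from the initial arcs gives $b$ paths back to the root, which we also call rollouts. The wiring is *acyclic* if these paths cover all arcs. The population $P$ gives an acyclic wiring $\sigma^0$.

Take an acyclic wiring and transpose two outgoing arcs of one class. If they lie in different rollouts, this exchanges tails. If they lie in the same rollout, it detaches a circuit. The *crossover* $\tau$ associated with the two arcs performs the transposition in the first case and does nothing in the second.

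Let $W$ be the set of wirings reachable from $\sigma^0$ by crossovers, so that $|W|\le N!$. The *wiring chain* on $W$ applies each of the $M$ crossovers with probability $1/(4M)$ and otherwise stays put.

**Lemma 10.** *The class sequences and terminal labels of $(X_t)$ have the same law as those of the wiring chain, and $\pi$ corresponds to the uniform distribution on $W$. If the wiring chain has spectral gap $\beta$, the recombination chain has gap at least $\min(\beta,N^{-2})$.*

*Proof.* A labelling $\ell$ assigns the states of each class bijectively to its outgoing arcs. Let $\Lambda$ be the set of labellings, so that $|\Lambda|\le N!$. Reading labels along rollouts maps $(\sigma,\ell)$ to a population.

Under this map, $\chi_{xy}$ lifts to the crossover of the arcs labelled $x$ and $y$, and $\nu_{xy}$ lifts to a transposition in $\ell$. The lifted chain on $W\times\Lambda$ is symmetric and irreducible, and its first coordinate is the wiring chain.

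Its Laplacian is the sum of the Laplacian of the wiring chain and a random transposition Laplacian for each class, acting on separate coordinates. The latter has gap $d_v/(4M)\ge N^{-2}$ when $d_v\ge2$ [8]. Eigenfunctions of the recombination chain lift to eigenfunctions of this chain, which proves the bound. ∎

Let $\Omega$ be the set of acyclic wirings that agree with $\sigma^0$ at all inactive classes. Clearly $W\subseteq\Omega$, and Proposition 20 will show equality. Until then, $\pi$ and $\kappa_v$ refer to the uniform distribution on $\Omega$. We still have $\kappa_v>0$ for active $v$, because $W\subseteq\Omega$.

For $f:\Omega\to\mathbb R$ put
$$\mathcal E(f)=\frac1{8M}\sum_\tau \mathbb E_\pi\big(f(\tau\sigma)-f(\sigma)\big)^2,\tag{1}$$
where $\tau$ ranges over the crossovers at active classes. Once $\Omega=W$ is known, this is the Dirichlet form of the wiring chain.

### 4.2 An Inequality for Moves through a Fixed Coordinate

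Let $(\mathbf e_S)$ be the standard orthonormal basis of the space of real functions on subsets $S\subseteq[n]=\{1,\dots,n\}$. Define
$$\gamma_j\mathbf e_S=(-1)^{|\{i\in S:\,i<j\}|}\,\mathbf e_{S\triangle\{j\}},\qquad Z_j\mathbf e_S=(-1)^{\mathbf 1[j\in S]}\,\mathbf e_S,\qquad \delta_j=\gamma_jZ_j .$$
Each $\gamma_j$ is symmetric with square $1$, and each $\delta_j$ is skew-symmetric with square $-1$. Any two distinct operators among these $2n$ anticommute.

For $j\ne k$, the products $\gamma_j\gamma_k$ and $\delta_j\delta_k$ are skew-symmetric. So for every unit vector $\psi$, each of the families $(\gamma_j\psi)_j$ and $(\delta_j\psi)_j$ is orthonormal.

**Definition 11.** A unit vector $\psi$ is *Gaussian on* $F\subseteq[n]$ if it is supported on a subcube obtained by fixing the coordinates outside $F$, and
$$\gamma_j\psi=\sum_{k\in F}O_{jk}\,\delta_k\psi\qquad(j\in F)$$
for some real matrix $O$. Its *measure* is $\mu(S)=\psi(S)^2$.

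By orthonormality, $O$ is unique and orthogonal, and $O_{jj}=\langle\psi,Z_j\psi\rangle$.

**Lemma 12.** *If $A$ is a real skew-symmetric $n\times n$ matrix, then the probability measure $\mu(S)\propto\det A_{S,S}$ is the measure of a Gaussian vector on $[n]$.*

*Proof.* Put $a_j^*=(\gamma_j+\delta_j)/2$ and $a_j=(\gamma_j-\delta_j)/2$. These are the exterior multiplication and contraction operators. The vector
$$\psi=\exp\Big(\sum_{i<k}A_{ik}a_i^*a_k^*\Big)\mathbf e_\emptyset$$
has coordinates $\operatorname{pf}A_{S,S}$, whose squares are $\det A_{S,S}$. Commuting $a_j$ past the exponential gives $a_j\psi=\sum_kA_{jk}a_k^*\psi$. Equivalently,
$$\sum_k(I-A)_{jk}\gamma_k\psi=\sum_k(I+A)_{jk}\delta_k\psi .$$
The matrix $I-A$ is invertible, so it remains only to normalise $\psi$. ∎

For $\psi$ Gaussian on $F$ and $j\in F$, put
$$G_j=\sum_{k\in F}O_{jk}\delta_k,\qquad R_j=\gamma_jG_j,\qquad B_j=\gamma_j-G_j=\gamma_j(1-R_j).$$
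Thus $B_j\psi=0$ and $R_j\psi=\psi$. For $T\subseteq F$, let $\gamma_T$ be the product of the $\gamma_j$ with $j\in T$, in increasing order.

**Lemma 13.** *The vectors $\gamma_T\psi$, $T\subseteq F$, form an orthonormal basis of the functions on the subcube. Moreover, $R_j$ is a symmetric involution, and $R_j\gamma_T\psi=(-1)^{\mathbf 1[j\in T]}\gamma_T\psi$.*

*Proof.* The operator $G_j$ is skew-symmetric, has square $-1$, and anticommutes with every $\gamma_k$. Hence $R_j$ is a symmetric involution that anticommutes with $\gamma_j$ and commutes with $\gamma_k$ for $k\ne j$. This gives the eigenvalue formula. The $2^{|F|}$ unit vectors $\gamma_T\psi$ have distinct lists of eigenvalues, so they are orthogonal. ∎

For a function $f$ on the support of $\mu$, expand the pointwise product $f\psi$ as
$$f\psi=\sum_{T\subseteq F}\hat f(T)\,\gamma_T\psi,\qquad\text{and put}\qquad I_J(f)=\sum_{T\cap J\ne\emptyset}\hat f(T)^2 .$$
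We set $\hat f(T)=0$ for $T\not\subseteq F$, and write $I_j$ for $I_{\{j\}}$. Since $\hat f(\emptyset)=\mu(f)$, Lemma 13 gives
$$\|\hat f\|^2=\mu(f^2),\qquad I_F(f)=\operatorname{Var}_\mu f,\qquad 4I_j(f)=\|B_j(f\psi)\|^2=2\langle f\psi,(1-R_j)f\psi\rangle.\tag{2}$$

**Lemma 14.** *Let $\psi$ be Gaussian on $F$.*

*(a) Let $e\in F$. Let $\Pi_0$ and $\Pi_1$ be the coordinate projections onto $\{e\notin S\}$ and $\{e\in S\}$, and put $\theta_i=\|\Pi_i\psi\|^2$, $s_0=-1$ and $s_1=1$. If $\theta_i>0$, then $\psi^i=\Pi_i\psi/\sqrt{\theta_i}$ is Gaussian on $F\setminus\{e\}$, and its operators $B^i_j$ satisfy*
$$B_j^i\,\Pi_i=\Pi_i\Big(B_j+\frac{s_iO_{je}}{2\theta_i}B_e\Big).\tag{3}$$

*(b) Let $J\subseteq F$, draw $S$ from $\mu$, and put $\xi=S\cap J$. Let $\hat f^\xi$ be the coefficients of $f$ with respect to the normalised restriction $\psi^\xi$ of $\psi$ to $\{S\cap J=\xi\}$. Then*
$$\mathbb E\|\hat f^\xi-\hat f\|^2\le2I_J(f).$$

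*Proof.* (a) Write $G_j'=G_j-O_{je}\delta_e$. We have $\Pi_i\delta_e=s_i\Pi_i\gamma_e$. Also $O_{ee}=\theta_0-\theta_1$, so $1-s_iO_{ee}=2\theta_i$. Consequently, for $j\neq e$,
$$\Pi_iB_e=\Pi_i(2\theta_i\gamma_e-G_e'),\qquad \Pi_iB_j=\Pi_i(\gamma_j-G_j'-s_iO_{je}\gamma_e).$$
The terms in $\gamma_e$ cancel on the right side of (3). The remaining terms commute with $\Pi_i$, so that side equals
$$\Big(\gamma_j-G_j'-\frac{s_iO_{je}}{2\theta_i}G_e'\Big)\Pi_i .$$
It annihilates $\psi$. Hence $\psi^i$ is Gaussian on $F\setminus\{e\}$, and the operator in parentheses is $B_j^i$ by uniqueness.

(b) By repeated use of (a), $\psi^\xi$ is Gaussian on $F\setminus J$. Write
$$f\psi=\sum_{T\cap J=\emptyset}\hat f(T)\gamma_T\psi+u,\qquad\|u\|^2=I_J(f).$$
Let $\Pi_\xi$ be the projection onto $\{S\cap J=\xi\}$, and let $\theta_\xi$ be the probability of this event. The projection commutes with $\gamma_T$ when $T\cap J=\emptyset$, so
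$$f\psi^\xi=\sum_{T\cap J=\emptyset}\hat f(T)\gamma_T\psi^\xi+\Pi_\xi u/\sqrt{\theta_\xi}.$$
Therefore $\|\hat f^\xi-\hat f\|^2=I_J(f)+\|\Pi_\xi u\|^2/\theta_\xi$. Averaging with weights $\theta_\xi$ finishes the proof. ∎

Now fix $r\in F$. For $S$ in the support of $\mu$, call $e\in F\setminus\{r\}$ *linked* in $S$ if $S\triangle\{r,e\}$ is also in the support. Put
$$\lambda_e=\mu(e\text{ is linked}),\qquad\lambda_r=1,\qquad \mathcal D(f)=\mathbb E_\mu\sum_{e\text{ linked in }S}\big(f(S\triangle\{r,e\})-f(S)\big)^2 .$$
Let $\omega\ge1$ satisfy $\mu(S\triangle\{r,e\})\le\omega\,\mu(S)$ for all $S$ in the support and all $e\ne r$.

Conditioning on coordinates other than $r$ preserves the bound $\omega$. It only removes terms from the sum defining $\mathcal D(f)$, so the conditional values of $\mathcal D(f)$ average to at most the original value.

**Lemma 15.** *(a) We have $4I_r(f)\le\mathcal D(f)$.*

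*(b) If $0<\mu(r\in S)<1$, then some $e\in F\setminus\{r\}$ satisfies $I_e(f)\le4\omega n^2\,\mathcal D(f)$.*

*Proof.* (a) Since $R_r$ is symmetric and fixes $\psi$, equation (2) gives
$$4I_r(f)=\sum_{S,S'}\psi(S)R_r(S,S')\psi(S')\big(f(S)-f(S')\big)^2 .$$
An off-diagonal entry of $R_r$ vanishes unless $S'=S\triangle\{r,e\}$ for some $e\in F\setminus\{r\}$, in which case it is $\pm O_{re}$. For pairs in the support, apply $|O_{re}|\le1$ and $|\psi(S)\psi(S')|\le(\mu(S)+\mu(S'))/2$.

(b) The diagonal part of $R_r$ is $O_{rr}Z_r$. Both values of the coordinate $r$ occur, so some $S$ in the support has $R_r(S,S)\le0$. Evaluating $R_r\psi=\psi$ at this $S$ gives
$$|\psi(S)|\le\sum_{e\ne r}|O_{re}|\,|\psi(S\triangle\{r,e\})|\le\sqrt\omega\,|\psi(S)|\sum_{e\ne r}|O_{re}| .$$
Choose $e\ne r$ with $O_{re}^2\ge1/(\omega n^2)$. Orthogonality of $O$ forces $|O_{ee}|<1$, so both $\theta_0$ and $\theta_1$ are positive for this $e$.

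Apply (3), with $j=r$, to $f\psi$. Since $\theta_i\le1$,
$$\tfrac14O_{re}^2\,\|\Pi_iB_e(f\psi)\|^2\le2\theta_i\|B^i_r(f\psi^i)\|^2+2\|\Pi_iB_r(f\psi)\|^2 .$$
Sum over $i$. By (2), the left side becomes $O_{re}^2I_e(f)$. By part (a), applied to $\psi^0$, $\psi^1$ and $\psi$, the right side becomes at most $4\mathcal D(f)$. ∎

**Theorem 16.** *Let $\psi$ be Gaussian on $[n]$. For every nonempty $J\subseteq[n]$ and every $f$,*
$$\Big(\min_{e\in J}\lambda_e\Big)\,I_J(f)\le9\,\omega n^4\,\mathcal D(f).$$
*In particular, $(\min_e\lambda_e)\operatorname{Var}_\mu f\le 9\,\omega n^4\,\mathcal D(f)$.*

*Proof.* Draw $S$ from $\mu$ and reveal coordinates one at a time. While the revealed values do not determine whether $r\in S$, apply Lemma 15(b) to the conditioned Gaussian vector and reveal the coordinate it supplies. The coordinate $r$ is never revealed, and the procedure stops after fewer than $n$ steps. Let $U$ be the final set of revealed coordinates.

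Every coordinate $e$ linked in $S$ belongs to $U$. Otherwise $S$ and $S\triangle\{r,e\}$ would both agree with all revealed values, and the procedure would not have stopped. Thus
$$\Pr(e\in U)\ge\lambda_e\qquad(e\ne r).\tag{4}$$

Let $\hat f_t$ be the coefficient vector of $f$ after $t$ steps, kept constant after stopping. By Lemmas 14(b) and 15(b), and the remark on conditioning above,
$$\mathbb E\|\hat f_{t+1}-\hat f_t\|^2\le8\omega n^2\mathcal D(f).$$
The Cauchy–Schwarz inequality gives $\mathbb E\|\hat f_n-\hat f\|^2\le8\omega n^4\mathcal D(f)$. Since $\hat f_n(T)=0$ whenever $T$ meets $U$, it follows that
$$\sum_T\Pr(T\cap U\ne\emptyset)\,\hat f(T)^2\le8\omega n^4\mathcal D(f).$$
By (4), every $T$ that meets $J\setminus\{r\}$ has weight at least $\min_{e\in J}\lambda_e$ in this sum. Any other $T$ that meets $J$ contains $r$. These sets contribute at most $\mathcal D(f)/4$ to $I_J(f)$, by Lemma 15(a). ∎

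### 4.3 From Wirings to Switch Networks

A *switch* has two incoming and two outgoing wires, and is set either straight or crossed. We use the following consequence of results of Cohn and Lempel and of Bouchet [3]. It is stated in this form in [1, Theorem 6].

**Theorem 17.** *Fix an Euler tour of a directed multigraph in which every vertex has indegree and outdegree two. There is a real skew-symmetric matrix $A$, indexed by the vertices, such that $\det A_{S,S}=1$ if changing the pairing of arcs at exactly the vertices of $S$ yields an Euler tour, and $\det A_{S,S}=0$ otherwise.*

A *shuffle* on $d\ge2$ wires is the following standard sequence of $\binom d2$ independent random switches (see [2]). For $k=2,\dots,d$, stage $k$ places switches on the wire pairs $(k-1,k),(k-2,k-1),\dots,(1,2)$, in this order. The switch on $(i-1,i)$ is crossed with probability $1-1/i$. Stage $k$ sends wire $k$ to a uniform position among the first $k$. By induction, a shuffle performs a uniform permutation.

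Build a network from the multigraph of Subsection 4.1 as follows.

- At each inactive class, join the arcs according to $\sigma^0$.
- Replace each active class $v$ by two consecutive shuffles on $d_v$ wires.
- Replace the root by a shuffle on $b$ wires, then one fair switch $r$ on two of these wires, then another shuffle.

The network has $n\le2N^2$ switches. Every closed wire meets a switch, because $\sigma^0$ is acyclic.

A setting of the switches gives a wiring $\sigma$ and a bijection $\rho$ from terminal arcs to initial arcs. It is an Euler tour of the network exactly when $\sigma\in\Omega$ and $\rho$ joins the rollouts into a single circuit.

Let $\mu$ be the law of the independent switches, conditioned on forming a tour. Under $\mu$, all admissible pairs $(\sigma,\rho)$ are equally likely. Each $\sigma\in\Omega$ admits $(b-1)!$ choices of $\rho$, so $\sigma$ has law $\pi$.

Encode a setting by the set $S$ of switches at which it differs from a fixed tour. Then $\mu(S)$ is proportional to $\det A_{S,S}$ times the product of the odds of changing the switches in $S$. Scale each row and column of $A$ by the square root of the corresponding odds. Lemma 12 then shows that $\mu$ is the measure of a Gaussian vector. All odds lie in $[1/N,N]$ and $r$ is fair, so we may take $\omega=N$.

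Changing $r$ splits a tour into two circuits. Changing $e$ as well rejoins them exactly when each circuit passes through $e$. So $e$ is linked if and only if the two passages through $e$ and the two passages through $r$ alternate along the tour.

**Lemma 18.** *Arrange some directed paths, called pieces, in a uniformly random cyclic order. Suppose two red points lie on distinct pieces, and two blue points lie on distinct pieces. Suppose also that the colours occur in the same order on every piece that carries both. Then the colours alternate with probability at least $1/3$.*

*Proof.* The probability is $1$, $1/2$ or $1/3$ according as two, one or no pieces carry both colours. ∎

**Lemma 19.** *We have $\lambda_e\ge1/3$ for each switch at the root, and $\lambda_e\ge\kappa_v/9$ for each switch at an active class $v$.*

*Proof.* Condition on all switches outside one shuffle. We call this *freeing* the shuffle. The rest of the network then consists of fixed pieces, running from the outputs of the shuffle to its inputs. The shuffle arranges them in a uniformly random cyclic order.

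Let $e\ne r$ be at the root, and free the root shuffle that does not contain $e$. Each piece passes once through the rest of the root. Lemma 18 therefore applies to the passages through $r$ and $e$, and gives $\lambda_e\ge1/3$.

Now let $e$ be at $v$, and free the shuffle at $v$ that does not contain $e$. The class $v$ is shared exactly when at least two pieces visit the root. If so, colour one visit to the root red on each of two such pieces, and colour the passages through $e$ blue.

Every piece passes exactly once through the shuffle containing $e$. Either all pieces do so at their start, or all do so at their end. Thus Lemma 18 applies. Alternation places the passages through $e$ in different rollouts, so this event has probability at least $\kappa_v/3$.

Finally, free the first root shuffle instead. The conditioning determines whether the passages through $e$ lie in different rollouts. Each piece contains exactly one rollout, preceded by its passage through $r$, if it has one. Lemma 18 now gives $\lambda_e\ge\kappa_v/9$. ∎

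Put $K_0=2^{14}N^{13}$. For a set $V$ of active classes, let $\kappa_V=\min_{v\in V}\kappa_v$, with $\kappa_\emptyset=1$. We regard functions on $\Omega$ also as functions of the switches.

**Proposition 20.** *(a) We have $\Omega=W$, and $\operatorname{Var}_\pi f\le K_0\,\mathcal E(f)/\kappa(P)$ for every $f:W\to\mathbb R$.*

*(b) Let $g$ take values in $[0,1]$ and depend only on the switches at the root and at the classes in $V$. If $f:W\to\mathbb R$ and $\pi(f^2)=1$, then*
$$|\mu(f^2g)-\mu(g)|\le\sqrt{2K_0\,\mathcal E(f)/\kappa_V}.$$

*Proof.* Changing $r$ and another root switch does not alter $\sigma$. Changing $r$ and a linked switch at $v$ transposes two outgoing arcs of $v$ and leaves the wiring acyclic, so it is a crossover. By (1),
$$\mathcal D(f)\le8Mn\,\mathcal E(f)\le4N^2n\,\mathcal E(f).$$
Let $J$ consist of the switches at the root and at $V$. Theorem 16 and Lemma 19 give
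$$I_J(f)\le\frac{9}{\kappa_V}\cdot9Nn^4\cdot4N^2n\,\mathcal E(f)\le\frac{K_0\,\mathcal E(f)}{\kappa_V}.\tag{5}$$

(a) Let $V$ contain all active classes. The left side of (5) is then $\operatorname{Var}_\pi f$. The indicator of $W$ has $\mathcal E=0$, so it is constant on $\Omega$. Thus $\Omega=W$, the symbols $\pi$ and $\kappa_v$ regain their original meanings, and (5) is the stated inequality.

(b) Let $\xi=S\cap J$ and $Y=\mu(f^2\mid\xi)^{1/2}=\|\hat f^\xi\|$. Then $\mathbb EY^2=1$. Since $\|\hat f\|=1$, Lemma 14(b) gives $\mathbb E(Y-1)^2\le2I_J(f)$. As $g$ is a function of $\xi$,
$$|\mu(f^2g)-\mu(g)|=\big|\mathbb E\,(g-\tfrac12)(Y^2-1)\big|\le\tfrac12\|Y-1\|_2\,\|Y+1\|_2\le\sqrt{2I_J(f)} .$$
Now apply (5). ∎

### 4.4 Deriving Theorem 5

The upper bound follows from Proposition 20(a) and Lemma 10.

For the lower bound, choose an active class $v$ with $\kappa_v=\kappa=\kappa(P)$. We may assume $\kappa\le1/2$, because $t_{\rm rel}\ge1$ and $N\ge2$.

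When $v$ is not shared, define the *core* to be the part of the rollout containing $v$ from its first visit to $v$ to its last, inclusive. Let $C$ be the set of active classes in the core. When $v$ is shared, put $C=\emptyset$. Then $C$ can be read from either the population or its wiring.

An operator can change $C$ only if $v$ is shared before or after it acts. Indeed, a tail exchange that cuts the core makes $v$ shared, and any other operator preserves the class sequence of the core.

We show that no value of $C$ is too likely. Take a wiring $\sigma$ in which $v$ is not shared. Extend its core in both directions along its rollout, as far as possible without including an active class outside $C$.

*Some class $u\in C$ has a visit outside the extended core.* To see this, group the arcs into maximal paths whose interior visits are all to inactive classes. These paths are the same for every wiring in $\Omega$. If the claim failed, exactly one of them would enter $C$ from outside $C$. At most one rollout could then visit $C$ in any wiring in $\Omega$, although $v\in C$ is active.

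Necessarily $u\ne v$. The class $u$ also has a visit in the core, on a circuit between two consecutive visits to $v$. Detach this circuit by a transposition at $v$, and insert it at the outside visit by a transposition at $u$. The result $\sigma'$ lies in $\Omega=W$. There are two cases.

- If the outside visit is in another rollout, then $v$ is shared in $\sigma'$.
- Otherwise, a visit to an active class outside $C$ separates it from the core. That visit lies in the core of $\sigma'$.

In both cases $C(\sigma')\ne C(\sigma)$. The map $\sigma\mapsto\sigma'$ is at most $M^2$-to-one. Hence every nonempty value of $C$ has probability at most $M^2/(M^2+1)$. The same holds for the value $\emptyset$, since $\kappa\le1/2$.

Assign independent fair signs to the values of $C$, and let $f$ be the resulting function on $[P]$. Averaged over the signs, its variance is
$$1-\sum_c\pi(C=c)^2\ge\frac1{M^2+1}.$$
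Its average Dirichlet form is $\Pr_\pi\big(C(X_0)\ne C(X_1)\big)\le2\kappa$. The spectral gap is therefore at most $2\kappa(M^2+1)\le\kappa N^4$. ∎

## 5. Inflated Populations and the Convergence of Time Averages

### 5.1 Deriving Theorem 7

Let $m\ge2$. Every class is shared in $P_m$, so every class is active and $W$ consists of all acyclic wirings.

**Lemma 21.** *Let $v_1,\dots,v_k=v$ be a route in $P_m$, and let $v_0$ be the root. Let $w_j\ge m$ be the number of arcs from $v_{j-1}$ to $v_j$. Put $q_j=1$ if $w_j=d_{v_j}$, and $q_j=(w_j-1)/(w_j+1)$ otherwise. Then*
$$\kappa_v\ge\prod_{j=1}^{k-1}q_j .$$

*Proof.* Work with the uniform tour $(\sigma,\rho)$ of the multigraph. Cutting it at all visits to $v_0,\dots,v_j$ gives paths that we call *$j$-strands*. Fix two arcs $a,a'$ from $v_{k-1}$ to $v$. For $j\le k-1$, let $E_j$ be the event that they lie in different $j$-strands. Then $E_{k-1}$ is certain, $E_{j-1}\subseteq E_j$, and $E_0$ implies that $v$ is shared. It suffices to prove $\Pr(E_{j-1}\mid E_j)\ge q_j$.

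Condition on $\rho$ and on the wiring at all classes except $v_j$. This determines the $j$-strands. Suppose that $a$ and $a'$ lie in distinct strands $y$ and $y'$.

The conditioning also determines the $d_{v_j}$ excursions of the tour from $v_j$ to itself, and their cyclic order is uniform. *Mark* the $w_j$ excursions whose last arc comes from $v_{j-1}$. If $y$ ends at $v_j$, its excursion is unmarked. Otherwise $y$ would be a single arc from $v_{j-1}$ to $v_j$, whereas it contains $a$. The same holds for $y'$.

For $E_{j-1}$ to fail, one of the two strands must end at $v_j$, the other must start there, and the tour must run from the first to the second with no marked excursion in between. This is impossible if all excursions are marked. Otherwise there are two cases.

*Case 1: both strands start and end at $v_j$.* They are then unmarked excursions. Failure requires them to be adjacent in the cyclic order restricted to themselves and the marked excursions. This has probability $2/(w_j+1)$.

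*Case 2: otherwise.* At most one order is possible, say $y$ followed by $y'$. If they belong to the same excursion, the tour from the end of $y$ to the start of $y'$ passes through every marked excursion, so there is no failure. If not, consider the set consisting of the excursion of $y'$ and the marked excursions. It has at least $w_j$ members. Failure requires the excursion of $y'$ to be the first of them after $y$, which has probability at most $1/w_j\le2/(w_j+1)$. ∎

Every class has a route with $k\le L$, and $q_j\ge(m-1)/(m+1)$. The upper bound in Theorem 7 now follows from Theorem 5.

For the class sequence $1,\dots,L,\dots,1$, take $v_j=j$ and $k=L$. At each class $j<L$ there are $m$ marked excursions. The remaining $m$ excursions visit only classes greater than $j$ before returning, and these contain $a$ and $a'$. So Case 1 always applies, and its necessary condition for failure is also sufficient. Hence
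$$\Pr(E_0)=\Big(\frac{m-1}{m+1}\Big)^{L-1}.$$
If class $L$ is shared, then $a$ lies in a different rollout from one of the other $m-1$ arcs entering $L$. Thus $\kappa(P_m)\le(m-1)\Pr(E_0)\le N\Pr(E_0)$. The lower bound in Theorem 5 completes the proof. ∎

### 5.2 Deriving Theorem 9

We first show that, after inflation, a likely schema cannot reach a rarely shared class.

**Lemma 22.** *Let $m\ge2$, and let $P_m$ have $N$ states. Suppose that, under $\pi$, a specified rollout begins with the classes $i_1,\dots,i_s$ with probability $p>0$. Then $\kappa_{i_s}\ge p^4/N^2$.*

*Proof.* Put $v_1=i_1$. While $v_j\ne i_s$, let $v_{j+1}$ be the class following the last occurrence of $v_j$ in the word $i_1\dots i_s$. This gives a route $v_1,\dots,v_k=i_s$. Use the notation of Lemma 21, and write $d_j=d_{v_j}$. All the numbers $w_j$ and $d_j$ are positive multiples of $m$.

Read the rollouts in a fixed order, with the specified rollout first. At each class, list the outgoing arcs in their order of use. By the BEST correspondence [20], this is a bijection from acyclic wirings to systems of lists whose last entries form a tree directed towards the root. So, given the last entries, the remaining entries are uniformly ordered, independently at different classes.

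For each $j<k$, the given word requires a particular entry in the list of $v_j$ to point to $v_{j+1}$. We may take this entry not to be the last. Indeed, if the word uses the whole list, it prescribes the positions of all $w_{j+1}\ge2$ such entries. Consequently
$$p\le\prod_{j<k}\min\Big(1,\frac{w_{j+1}}{d_j-1}\Big).$$
Either $w_{j+1}=d_j$ or $w_{j+1}\le d_j-2$. In both cases the square of the $j$th factor is at most $w_{j+1}/d_j$. Thus
$$p^2\le\prod_{j<k}\frac{w_{j+1}}{d_j}=\frac{w_k}{w_1}\prod_{j<k}\frac{w_j}{d_j}\le N\prod_{j<k}\frac{w_j}{d_j}.$$
If $w_j<d_j$, then $d_j\ge w_j+2$. Moreover $\frac{w-1}{w+1}\ge\big(\frac w{w+2}\big)^2$ for $w\ge2$. Hence $q_j\ge(w_j/d_j)^2$ for every $j$, and Lemma 21 gives the result. ∎

The next lemma is a discrete-time form of the passage from transport-information inequalities to concentration [11].

**Lemma 23.** *Let $g:W\to[0,1]$, $K\ge1$ and $\eta>0$. Suppose that*
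$$|\pi(f^2g)-\pi(g)|\le\eta+K\mathcal E(f)\qquad\text{whenever }\pi(f^2)=1.\tag{6}$$
*Then, from every initial wiring and for every $\varepsilon>0$,*
$$\Pr\big(|\Phi_t(g)-\pi(g)|\ge\eta+\varepsilon\big)\le6N^{N/2}e^{-\varepsilon t/K}.$$

*Proof.* Let $\mathsf M$ be the transition matrix of the wiring chain, and put $\mathsf T=e^{g/(2K)}\,\mathsf M\,e^{g/(2K)}$. This operator is positive semidefinite on $L^2(\pi)$. By Jensen's inequality and (6),
$$\|\mathsf T\|=\sup_{\pi(f^2)=1}\frac{1-\mathcal E(f)}{\pi(f^2e^{-g/K})}\le\sup_{\pi(f^2)=1}e^{-\mathcal E(f)+\pi(f^2g)/K}\le e^{(\pi(g)+\eta)/K}.$$
Starting from $\sigma$, we therefore have
$$\mathbb E\,e^{t\Phi_t(g)/K}=e^{g(\sigma)/(2K)}\big(\mathsf T^{t-1}e^{g/(2K)}\big)(\sigma)\le e\,|W|^{1/2}e^{t(\pi(g)+\eta)/K}.$$
Markov's inequality bounds the upper tail. Apply the same argument to $1-g$, and use $|W|\le N^N$ and $2e<6$. ∎

Condition (6) is preserved under averaging functions. It therefore suffices to verify it for one rollout at a time.

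*Proof of Theorem 9(a).* Let $g(\sigma)$ be the payoff of rollout $j$. Let $g'$ be the payoff on the terminal arc that $\rho$ joins to the initial arc of rollout $j$. Then $g'$ depends only on the root switches.

Given $\sigma$, the rollout preceding $j$ in the tour is uniform among the other $b-1$ rollouts. Summing over the terminal labels $z$ of the population, we get
$$\mu(g'\mid\sigma)=\frac{\sum_z\phi(z)-g(\sigma)}{b-1}.$$
Let $\pi(f^2)=1$. Proposition 20(b), with $V=\emptyset$, gives
$$|\pi(f^2g)-\pi(g)|=(b-1)\,|\mu(f^2g')-\mu(g')|\le N\sqrt{2K_0\mathcal E(f)}\le\varepsilon+\frac{N^2K_0}{\varepsilon}\,\mathcal E(f).$$
Average over the rollouts with action $\alpha$, and apply Lemma 23 with $\eta=\varepsilon$ and $K=N^2K_0/\varepsilon$. ∎

*Proof of Theorem 9(b).* Let $i_1,\dots,i_k$ be the classes in $h$. We may assume $k\ge1$, since otherwise $g_h$ is constant. Let $g$ be the indicator that a specified rollout fits $h$. The action and first class of this rollout never change. If they do not match $h$, then $g=0$, so assume that they do.

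Let $A_s$ be the event that the rollout begins with $i_1,\dots,i_s$. Take the largest $s\le k$ with $\pi(A_s)\ge\varepsilon$, and put $V=\{i_1,\dots,i_s\}$. Lemma 22, applied to each prefix of length at most $s$, gives $\kappa_V\ge\varepsilon^4/N^2$.

If $s=k$, then $g$ depends only on the wiring at $V$, and Proposition 20(b) applies to it directly.

If $s<k$, then $0\le g\le\mathbf 1_{A_{s+1}}$. The event $A_{s+1}$ has probability less than $\varepsilon$ and depends only on the wiring at $V$. Applying Proposition 20(b) to its indicator shows that both $\pi(g)$ and $\pi(f^2g)$ lie between $0$ and $\varepsilon+\sqrt{2K_0\mathcal E(f)/\kappa_V}$.

In either case, whenever $\pi(f^2)=1$,
$$|\pi(f^2g)-\pi(g)|\le\varepsilon+\sqrt{2K_0N^2\varepsilon^{-4}\mathcal E(f)}\le2\varepsilon+\frac{N^2K_0}{\varepsilon^5}\,\mathcal E(f).$$
Average over all rollouts, and apply Lemma 23 with $\eta=2\varepsilon$ and $K=N^2K_0/\varepsilon^5$. ∎

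## 6. Conclusions and Further Work

The mixing time of non-homologous recombination is determined, up to polynomial factors, by the stationary probability that the least shared active class occurs in two rollouts. This probability can be exponentially small, and Theorem 7 gives the amount of inflation needed to prevent that. Action values converge in polynomial time regardless, as do schema frequencies after a single duplication.

We have not tried to optimise the polynomial factors, and they are far too large to guide the choice of a run length. Finding their true order remains open. We also leave open whether Theorem 9(b) holds without inflation.

## References

[1] Anari, N. (2026). Sampling directed Eulerian tours in $\widetilde O(m^{3/2})$ time. arXiv:2605.29566.

[2] Angel, O. and Holroyd, A. (2018). Perfect shuffling by lazy swaps. *Electronic Communications in Probability*, **23**.

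[3] Bouchet, A. (1987). Unimodularity and circle graphs. *Discrete Mathematics*, **66**: 203–208. See also Cohn, M. and Lempel, A. (1972). Cycle decomposition by disjoint transpositions. *Journal of Combinatorial Theory A*, **13**: 83–89.

[4] Bravyi, S. (2005). Lagrangian representation for fermionic linear optics. *Quantum Information and Computation*, **5**: 216–238.

[5] Caputo, P., Labbé, C. and Lacoin, H. (2024). Cutoff phenomenon in nonlinear recombinations. arXiv:2402.11396.

[6] Caputo, P. and Parisi, D. (2022). Nonlinear recombinations and generalized random transpositions. arXiv:2207.04775.

[7] Caputo, P. and Sinclair, A. (2016). Entropy production in nonlinear recombination models. arXiv:1609.06897.

[8] Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **57**: 159–179.

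[9] Gao, Y. Sampling directed Eulerian tours in $\widetilde O(m)$ time. arXiv:2612.48814.

[10] Geiringer, H. (1944). On the probability theory of linkage in Mendelian heredity. *Annals of Mathematical Statistics*, **15**: 25–57.

[11] Guillin, A., Léonard, C., Wu, L. and Yao, N. (2009). Transportation-information inequalities for Markov processes. *Probability Theory and Related Fields*, **144**: 669–695.

[12] Kandel, D., Matias, Y., Unger, R. and Winkler, P. (1996). Shuffling biological sequences. *Discrete Applied Mathematics*, **71**: 171–185.

[13] Levin, D. and Peres, Y. (2017). *Markov Chains and Mixing Times*, second edition. American Mathematical Society.

[14] Mitavskiy, B. and He, J. (2013). A further generalization of the finite-population Geiringer-like theorem for POMDPs to allow recombination over arbitrary set covers. arXiv:1305.2498.

[15] Mitavskiy, B. and Rowe, J. (2006). An extension of Geiringer's theorem for a wide class of evolutionary search algorithms. *Evolutionary Computation*, **14**(1): 87–118.

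[16] Mitavskiy, B., Rowe, J. and Cannings, C. (2011). A version of Geiringer-like theorem for decision making in the environments with randomness and incomplete information. arXiv:1110.4657.

[17] Mitavskiy, B., Tuci, E., Cannings, C., Rowe, J. and He, J. (2013). Geiringer theorems: from population genetics to computational intelligence, memory evolutive systems and Hebbian learning. *Natural Computing*, **12**(4): 473–484.

[18] Rabani, Y., Rabinovich, Y. and Sinclair, A. (1998). A computational view of population genetics. *Random Structures and Algorithms*, **12**: 313–334.

[19] Schramm, O. and Steif, J. (2010). Quantitative noise sensitivity and exceptional times for percolation. *Annals of Mathematics*, **171**: 619–672.

[20] van Aardenne-Ehrenfest, T. and de Bruijn, N. G. (1951). Circuits and trees in oriented linear graphs. *Simon Stevin*, **28**: 203–217.
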